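# When Is Optimal Investment Independent of the Bequest Goal?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayraktar and Young (2016) maximize the probability that an individual who consumes at a constant rate $c$ dies with wealth at least $b$. In a Black-Scholes market with a constant hazard rate, they find that optimal investment below $b$ does not depend on $b$. We prove a converse. The interest rate, market price of risk, and hazard rate are driven by a diffusion of any dimension, possibly degenerate and correlated with the risky assets, which satisfies Lipschitz and non-explosion conditions. The interest rate, Sharpe ratio, and hazard rate are bounded away from zero, and the first two are bounded. If $c>0$, then one locally Lipschitz feedback rule is optimal for an interval of goals, each large enough to fund consumption risklessly, *if and only if* these three quantities remain constant. We do not assume that the value function is differentiable. The result fails when $c=0$.

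We also find the direction in which the goal matters for a lifetime with a positive, continuously differentiable density. Among goals that fund consumption risklessly, a higher goal makes the individual less risk averse in every Black-Scholes market if and only if the density is log-concave.

## 1. Introduction

We determine when an individual can invest optimally for a bequest goal without knowing what the goal is. Bayraktar and Young (2016) propose the probability of dying with wealth at least $b$ as a criterion that needs less subjective input than a utility function. They then discover that even the one remaining input drops out: below $b$, the optimal amount in the risky asset does not depend on $b$. Their market has constant coefficients, and their individual does not age. To use this finding as advice, one needs to know in which other models it holds.

Invariance of this kind is a recurring theme in goal-seeking problems. Pestien and Sudderth (1985) show that a gambler with unlimited time should maximize the ratio of drift to variance, wherever the goal lies. Young (2004) finds a ruin-minimizing strategy that does not depend on the ruin level; see also Bayraktar and Young (2007) and Bäuerle and Bayraktar (2014). These results give sufficient conditions for invariance when wealth is the only state variable. We seek a necessary and sufficient condition when it is not.

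In our model, a diffusion $Y$ drives the interest rate, the market price of risk, and the hazard rate. Its coordinates may include age, health, volatility, or a Bayesian estimate of the drift, and the market may be incomplete. Suppose consumption is positive and the regularity and boundedness assumptions (A1)–(A3) below hold. Our main result, Theorem 4.7, states that a locally Lipschitz feedback rule can be optimal for all goals in an interval above the safe level for consumption, however short the interval, if and only if the interest rate, the Sharpe ratio, and the hazard rate are *each* constant over time. Within this class, then, independence of the goal characterizes the model in which it was discovered.

One might expect that changes in the market could offset changes in mortality. Without consumption they can, and there is even a model with an unknown drift in which one rule is optimal for every goal. Our proof shows that the threat of ruin through consumption eliminates all such examples.

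Our second result, Theorem 5.3, describes what replaces independence when the individual ages in a Black-Scholes market. For goals at or above the safe level for consumption, and for a positive, continuously differentiable lifetime density, a higher goal always lowers risk aversion exactly when the density is log-concave. Gompertz's law qualifies, but an increasing hazard rate is not enough.

We proceed as follows. Section 2 sets out the model and proves two lemmas about the marginal value of wealth. Section 3 gives the examples without consumption. In Section 4, we prove the characterization for positive consumption, and in Section 5, we study aging. Section 6 relates our results and methods to earlier work, and Section 7 concludes.

## 2. Statement of the problem and preliminary lemmas

In Section 2.1, we describe the model and define goal-independent rules. In Section 2.2, we show that such a rule determines how the marginal value of wealth changes along a family of deterministic curves.

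### *2.1 Financial market, mortality, and goal-independent rules*

Let $B$ be a $d$-dimensional Brownian motion, let $\tilde B$ be an independent Brownian motion of any finite dimension, and let $\mathbf F=\{\mathcal F_t\}$ be their augmented filtration. The factor $Y$ takes values in an open set $\mathcal Y\subset\mathbf R^n$ and follows
$$
dY_t=\beta(Y_t)\,dt+a(Y_t)\,dB_t+\tilde a(Y_t)\,d\tilde B_t,\qquad Y_0=y.
$$
We denote its generator by $\mathcal G$, and $\nabla$ always means the gradient in $y$.

The riskless asset earns $r(Y_t)$. There are $d$ risky assets, driven by $B$, with invertible volatility matrix and market price of risk $\theta(Y_t)\in\mathbf R^d$. We call $|\theta|$ the Sharpe ratio and set $m=\frac12|\theta|^2$. We describe a portfolio by its exposure $\pi_t\in\mathbf R^d$ to $B$; with one risky asset, $\pi_t$ is the volatility times the dollar amount invested. A strategy is admissible if it is progressively measurable and $\int_0^t|\pi_s|^2ds<\infty$ almost surely for each $t$. Given the consumption rate $c\ge0$, wealth follows
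$$
dW_t=\big(r(Y_t)W_t-c+\pi_t\cdot\theta(Y_t)\big)dt+\pi_t\cdot dB_t,\qquad W_0=w.
$$
The time of death $\tau_d$ satisfies
$$
\mathbf P(\tau_d>t\mid\mathcal F_\infty)=D_t:=\exp\Big(-\int_0^t\lambda(Y_s)\,ds\Big).
$$

In Sections 2 through 4, we assume the following.

**(A1)** The functions $\beta,a,\tilde a,r,\theta,\lambda$ are locally Lipschitz, and $Y$ remains in $\mathcal Y$ for all time.

**(A2)** There are constants such that $0<\underline r\le r\le\bar r$, $\ 0<\underline m\le m\le\bar m$, and $\lambda\ge\underline\lambda>0$.

**(A3)** Solutions of the ordinary differential equation $\dot y=a(y)\theta(y)/|\theta(y)|^2$ exist in $\mathcal Y$ for all real times.

Assumption (A3) holds if $a=0$. It also holds if $a$ has linear growth and either $\mathcal Y=\mathbf R^n$, or $\mathcal Y=(0,\infty)\times\mathbf R^{n-1}$ with age as the first coordinate.

Let $\tau_0$ and $\tau_b$ be the first times that wealth reaches $0$ and $b$. The individual maximizes $\mathbf P(W_{\tau_d\wedge\tau_0}\ge b)$. If $b\ge c/\underline r$, then upon reaching $b$ she secures the bequest by holding only the riskless asset. Thus, for such goals and for $0\le w\le b$, the maximum probability equals
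$$
\phi^b(w,y)=\sup_\pi\mathbf E^{w,y}\big[D_{\tau_b};\ \tau_b<\tau_0\big].\tag{2.1}
$$

**Definition.** Let $I=(b_*,b^*)$, in which $c/\underline r\le b_*<b^*\le\infty$. A *goal-independent rule on $I$* is a locally Lipschitz function $\pi^*:[0,b^*)\times\mathcal Y\to\mathbf R^d$ such that, for every $b\in I$ and every initial state in $(0,b)\times\mathcal Y$, the strategy $\pi_t=\pi^*(W_t,Y_t)$, $t<\tau_0\wedge\tau_b$, attains the supremum in (2.1).

We will use the following result of Bayraktar and Young (2016, Theorem 4.3). Suppose $r,m,\lambda$ are positive constants and $0<c\le rb$. Then the maximum probability is an increasing, concave, $\mathcal C^2$ function on $[0,b]$ that solves
$$
\lambda\phi=(rw-c)\phi_w-m\,\frac{\phi_w^2}{\phi_{ww}},\tag{2.2}
$$
with $\phi(0)=0$ and $\phi(b)=1$. Its risk tolerance $-\phi_w/\phi_{ww}=R_0(w;r,m,\lambda)$ is given parametrically, for $x\in(0,1]$, by
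$$
w=\frac cr\left[1-\frac{\alpha_1(1-\alpha_2)}{\alpha_1-\alpha_2}x^{\alpha_1-1}-\frac{\alpha_2(\alpha_1-1)}{\alpha_1-\alpha_2}x^{\alpha_2-1}\right],\qquad R_0=-x\,\frac{dw}{dx}>0,\tag{2.3}
$$
in which $\alpha_1>1$ and $\alpha_2<0$ solve $m\alpha^2-(r-\lambda+m)\alpha=\lambda$. The goal does not appear in (2.3).

### *2.2 The marginal value of wealth*

In this section, we assume that $c>0$, that $\pi^*$ is a goal-independent rule on $I$, and that $b\in I$.

**Lemma 2.1.** *(i) For every admissible strategy and every bounded stopping time $T\le\tau_0\wedge\tau_b$,*
$$
\mathbf E^{w,y}\big[D_T\,\phi^b(W_T,Y_T)\big]\le\phi^b(w,y),
$$
*with equality under $\pi^*$.*

*(ii) $\phi^b$ is continuous on $[0,b]\times\mathcal Y$ and concave in $w$. In particular, $\phi^b(w,y)\ge w/b$.*

*(iii) Let $U^b$ be the right derivative of $\phi^b$ in $w$. On $[0,b)\times\mathcal Y$, it is positive, bounded, and lower semicontinuous, and it is non-increasing and right-continuous in $w$. Also, $U^b(0,y)\ge1/b$.*

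*Proof.* (i) By the strong Markov property, the left side is the probability of success of an individual who switches to $\pi^*$ at time $T$.

(ii) Extend $\pi^*(\cdot,y)$ from $[0,b]$ to $\mathbf R$ by its values at the endpoints. The controlled process then depends continuously on its initial state, in probability and uniformly on bounded time intervals.

On each bounded time interval, there is an equivalent measure under which $W$ has drift $rW-c$. This drift is negative near $0$ and positive near $b$. A continuous local martingale cannot stay strictly on one side of its value at a stopping time throughout an interval that begins at that time. Hence, almost surely, $W$ leaves $[0,b]$ immediately after reaching either endpoint. It follows that the time and place of exit from $(0,b)$ are continuous in probability with respect to the initial state. Because $D_t\le e^{-\underline\lambda t}$, $\phi^b$ is continuous.

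Next, let $w_1<w<w_2$, and hold a constant exposure of length $N$ until wealth leaves $(w_1,w_2)$. As $N\to\infty$, the exit time tends to $0$ in probability, and the probability of exiting at $w_2$ tends to $(w-w_1)/(w_2-w_1)$. Concavity follows from (i) and continuity.

(iii) Because $D_{\tau_b}<1$, we have $\phi^b(w,y)<1$ for $w<b$. Therefore, $U^b\ge(1-\phi^b)/(b-w)>0$. As a supremum of continuous difference quotients, $U^b$ is lower semicontinuous, and the properties in $w$ follow from concavity.

For the upper bound, let $H(w)=1-e^{-2\bar mw/c}$ and $w_1=c/(2\bar r)$. Under any strategy, the drift of $H(W)$ is at most $(\bar rW-c/2)H'(W)$, which is non-positive on $[0,w_1]$. Thus, $\phi^b\le H(w)/H(w_1)$ on that interval, and $U^b\le H'(0)/H(w_1)$. $\square$

Given a locally Lipschitz function $u:\mathcal Y\to\mathbf R^d$, define a *$u$-curve* to be a solution of
$$
\dot w=\pi^*(w,y)\cdot u(y),\qquad\dot y=a(y)u(y).\tag{2.4}
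$$
Wealth and the factor approximately follow such a curve when $B$ moves very quickly in the direction $u$.

**Lemma 2.2.** *Along a $u$-curve in $[0,b)\times\mathcal Y$, the quantity*
$$
U^b(w(s),y(s))\,\exp\Big(\int_0^s(\theta\cdot u)(y(s'))\,ds'\Big)
$$
*is constant.*

*Proof.* First, suppose the curve, for $0\le s\le s_1$, has a compact neighborhood $K\subset(0,b)\times\mathcal Y$. Start $(W,Y)$ at $(w,y)=(w(0),y(0))$ under $\pi^*$. For $N>0$, let $T$ be the smaller of $s_1/N$ and the exit time from $K$, and define
$$
dX_t=X_t\big[(r+Nu\cdot\theta)\,dt+Nu\cdot dB_t\big],\qquad X_0=1.
$$
Then $W+\varepsilon X$ is a wealth process with consumption rate $c$.

Let $T_j$ be the smaller of $T$ and the time at which $X$ reaches $j$. For small $\varepsilon>0$, apply Lemma 2.1(i) at $T_j$ to $W+\varepsilon X$, subtract the equality for $W$, and divide by $\varepsilon$. Let $\varepsilon\to0$ and then $j\to\infty$. Fatou's lemma gives
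$$
\mathbf E\big[D_TX_T\,U^b(W_T,Y_T)\big]\le U^b(w,y).
$$
Let $\mathbf P^N$ be the measure under which $B$ has drift $Nu(Y)$ until time $T$. The last inequality reads
$$
\mathbf E^N\Big[\exp\Big(\int_0^T(r-\lambda+Nu\cdot\theta)\,dt\Big)U^b(W_T,Y_T)\Big]\le U^b(w,y).
$$
Under $\mathbf P^N$ and in the time scale $s=Nt$, the pair $(W,Y)$ solves (2.4) up to a drift of order $1/N$ and a noise of order $1/\sqrt N$. By Gronwall's inequality, it converges to the curve uniformly in probability. Lower semicontinuity yields
$$
U^b(w(s_1),y(s_1))\exp\Big(\int_0^{s_1}\theta\cdot u\,ds\Big)\le U^b(w,y).
$$
The same curve run backward is a $(-u)$-curve, so equality holds.

If the curve touches $w=0$, raise its initial wealth by $\varepsilon$. The new curve has the same $y(\cdot)$ and strictly greater wealth. Let $\varepsilon\to0$, and use right-continuity in $w$. $\square$

## 3. The case for which there is no consumption

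In this section, we give two ways in which independence of the goal survives random coefficients when $c=0$.

**Proposition 3.1.** *If $c=0$, then each of the following models has a goal-independent rule on $(0,\infty)$.*

*(i) For some constant $q\in(0,1)$, the coefficients satisfy*
$$
\lambda(y)=q\,r(y)+\frac q{1-q}\,m(y),\qquad y\in\mathcal Y.\tag{3.1}
$$

*(ii) The rates $r<\lambda$ are constant, and there is one risky asset. Its market price of risk is an unobserved constant that takes one of two distinct positive values $\theta_1,\theta_2$, with $\theta_1\theta_2=2(\lambda-r)$.*

*Proof.* (i) By Itô's formula and (3.1), $D_t(W_t/b)^q$, stopped at $\tau_0\wedge\tau_b$, is a supermartingale under every strategy. It is a martingale under $\pi^*(w,y)=\theta(y)w/(1-q)$. Thus, this rule is optimal for every $b$.

(ii) Let $\kappa>0$ solve $\kappa-2r/\kappa=\theta_1+\theta_2$, and set $q_i=1-\theta_i/\kappa\in(0,1)$. Then
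$$
q_ir+\frac{q_i}{1-q_i}\,\frac{\theta_i^2}2=r+\frac{\theta_i}2\Big(\kappa-\frac{2r}\kappa-\theta_i\Big)=r+\frac{\theta_1\theta_2}2=\lambda.
$$
By (i), an individual who knows that the true value is $\theta_i$ optimally chooses $\theta_iw/(1-q_i)=\kappa w$. This rule does not depend on $i$, so it is also available to, and optimal for, an individual who observes only prices. $\square$

**Remark 3.1.** Model (ii) satisfies (A1)–(A3). Take $B$ to be the innovation process and $Y$ to be the logarithm of the posterior odds, so that
$$
\theta(y)=\frac{\theta_1e^y+\theta_2}{e^y+1},\qquad dY_t=(\theta_1-\theta_2)\Big[\Big(\theta(Y_t)-\frac{\theta_1+\theta_2}2\Big)dt+dB_t\Big].
$$
Here, the Sharpe ratio fluctuates while $r$ and $\lambda$ stay fixed. Therefore, even (3.1) is not necessary when $c=0$.

## 4. The case for which consumption is positive

Until the statement of Theorem 4.7, we assume that $c>0$ and that $\pi^*$ is a goal-independent rule on $I$. In Section 4.1, we show that the functions $\phi^b(\cdot,y)$, $b\in I$, are proportional to one another near the ruin level. In Section 4.2, we extend the proportionality up to the goals. In Section 4.3, we show that the factors of proportionality do not change over time, and we deduce the characterization.

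### *4.1 The marginal value of wealth near ruin*

Write $\pi_0(y)=\pi^*(0,y)$, and define
$$
\mathcal L\Phi=(rw-c+\pi^*\cdot\theta)\Phi_w+\tfrac12|\pi^*|^2\Phi_{ww}+\pi^*\cdot a^\top\nabla\Phi_w+\mathcal G\Phi-\lambda\Phi.
$$
We begin with a version of Hopf's boundary lemma.

**Lemma 4.1.** *Let $b\in I$, and let $\Phi$ be $\mathcal C^2$ near $(0,y_0)$ with $\Phi(0,\cdot)=0$.*

*(i) If $\Phi\le\phi^b$ near $(0,y_0)$ and $\mathcal L\Phi(0,y_0)>0$, then $U^b(0,\cdot)\ge\Phi_w(0,\cdot)+\eta$ near $y_0$, for some $\eta>0$.*

*(ii) If $\Phi\ge\phi^b$ near $(0,y_0)$ and $\mathcal L\Phi(0,y_0)<0$, then $U^b(0,\cdot)\le\Phi_w(0,\cdot)-\eta$ near $y_0$, for some $\eta>0$.*

*Proof.* For (i), choose $\delta>0$ such that $\Phi\le\phi^b$ and $\mathcal L\Phi>0$ on the cylinder $[0,\delta]\times\{|y-y_0|\le\delta\}$. The function $\chi=w(\delta-w)(\delta^2-|y-y_0|^2)$ vanishes on the boundary of the cylinder, and $\mathcal L(\Phi+\varepsilon\chi)\ge0$ inside it for small $\varepsilon>0$.

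Apply Itô's formula and Lemma 2.1(i) at the smaller of $t$ and the exit time from the cylinder, and let $t\to\infty$. We obtain $\Phi+\varepsilon\chi\le\phi^b$ on the cylinder. Now divide by $w$, and let $w\to0$. The proof of (ii) is the same with $\Phi-\varepsilon\chi$. $\square$

Next, we show that the individual takes risk at the brink of ruin.

**Lemma 4.2.** *$\pi_0(y)\ne0$ for all $y\in\mathcal Y$.*

*Proof.* Suppose $\pi_0(y_0)=0$. Fix $b\in I$, and let $F^*$ be the upper semicontinuous envelope of the bounded function $\ln U^b(0,\cdot)$. Let $\psi(y)=\delta\ln(\varepsilon+|y-y_0|^2)$.

On the ball $|y-y_0|\le\delta$, we have $|\pi_0(y)|=O(|y-y_0|)$ and $|y-y_0|\,|\nabla\psi(y)|\le2\delta$. Thus, we can fix $\delta>0$ so small that, for all $\varepsilon>0$,
$$
\big|\pi_0\cdot(\theta+a^\top\nabla\psi)\big|<c\quad\text{on the ball.}
$$
For small $\varepsilon$, the maximum of $F^*-\psi$ over the ball occurs at an interior point $y_1$. Add a constant to $\psi$ so that this maximum equals $0$.

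By concavity, $\Phi=we^{\psi(y)}$ dominates $\phi^b$ near $(0,y_1)$. Moreover,
$$
\mathcal L\Phi(0,y_1)=e^{\psi(y_1)}\big[-c+\pi_0\cdot(\theta+a^\top\nabla\psi)\big](y_1)<0.
$$
Lemma 4.1(ii) gives $F^*(y_1)<\psi(y_1)$, a contradiction. $\square$

The next lemma is a standard monotonicity criterion from nonsmooth analysis; see Clarke et al. (1998). We include its short proof.

**Lemma 4.3.** *On $\mathcal Y$, let $v$ be a locally Lipschitz vector field, $g$ a continuous function, and $F$ a bounded, lower semicontinuous function. Suppose that, for every smooth $\psi$, we have $v\cdot\nabla\psi\le g$ at each local minimum of $F-\psi$. Then, along every solution of $\dot y=v(y)$ on $[0,s_1]$,*
$$
F(y(s_1))-F(y(0))\le\int_0^{s_1}g(y(s))\,ds.
$$

*Proof.* Let $L$ be a Lipschitz constant for $v$ on a compact neighborhood $K$ of the trajectory, and define
$$
F_\varepsilon(s)=\min_{z\in K}\big[F(z)+\varepsilon^{-1}e^{-2Ls}|z-y(s)|^2\big].
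$$
If $z_s$ is a minimizer, then $\zeta_s=z_s-y(s)$ is $O(\sqrt\varepsilon)$ uniformly in $s$. Hence, $z_s$ is interior to $K$ for small $\varepsilon$, and $F_\varepsilon(s)\to F(y(s))$. The function $F_\varepsilon$ is Lipschitz, and wherever it is differentiable,
$$
F_\varepsilon'(s)=-\frac2\varepsilon e^{-2Ls}\big[L|\zeta_s|^2+\zeta_s\cdot v(y(s))\big]\le-\frac2\varepsilon e^{-2Ls}\,\zeta_s\cdot v(z_s)\le g(z_s).
$$
Integrate, and let $\varepsilon\to0$. $\square$

If $\phi^b$ were smooth, its Hamilton-Jacobi-Bellman equation at $w=0$ would give $-\phi^b_{ww}/\phi^b_w=2c/|\pi_0|^2$, whatever the goal. The proof of the next proposition establishes an integrated form of this identity without smoothness.

**Proposition 4.4.** *There is a relatively open set $\mathcal N\subset[0,b_*)\times\mathcal Y$, containing $\{0\}\times\mathcal Y$, on which $U^b(w,y)/U^b(0,y)$ does not depend on $b\in I$. If $(w,y)\in\mathcal N$ and $0\le w'\le w$, then $(w',y)\in\mathcal N$.*

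*Proof.* By Lemma 4.2, the functions
$$
u_0=\frac{\pi_0}{|\pi_0|^2},\qquad v=au_0,\qquad\gamma=\frac{2c}{|\pi_0|^2}
$$
are locally Lipschitz. Along $u_0$-curves, $\dot w=1+O(w)$, locally uniformly in $y$. Thus, each point $(0,y_0)$ has a neighborhood $[0,\delta)\times\{|y-y_0|<\delta\}$, with $\delta<b_*$, that has the following property. The $u_0$-curve through any of its points $(w,y)$, run backward, decreases to a point $(0,y')$ in time $w+O(w^2)$, and $y'=y-wv(y)+O(w^2)$. Let $\mathcal N$ be the union of these neighborhoods, which depend only on $\pi^*$.

Fix $b\in I$, and set $F=\ln U^b(0,\cdot)$. Below, integrals are taken along the curve from $(0,y')$ to $(w,y)$. By Lemma 2.2,
$$
U^b(w,y)=\exp\Big(F(y')-\int\theta\cdot u_0\,ds\Big),\qquad(w,y)\in\mathcal N.\tag{4.1}
$$

Suppose $\psi$ is smooth and $F-\psi$ has a local minimum at $y_0$, which we may take to equal $0$. Let $A_0=(v\cdot\nabla\psi+\theta\cdot u_0)(y_0)$, and let $A>A_0$. From (4.1), $U^b(w,y)\ge e^{\psi(y)}(1-Aw)$ near $(0,y_0)$. Hence, near that point,
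$$
\phi^b(w,y)\ge\Phi(w,y):=e^{\psi(y)}\big(w-\tfrac12Aw^2\big).
$$
Because $U^b(0,y_0)=\Phi_w(0,y_0)$, Lemma 4.1(i) forces
$$
0\ge\mathcal L\Phi(0,y_0)=e^{\psi(y_0)}\big[|\pi_0(y_0)|^2(A_0-\tfrac12A)-c\big].
$$
Let $A$ decrease to $A_0$ to obtain $A_0\le\gamma(y_0)$.

Therefore, Lemma 4.3 applies to $F$ with $g=\gamma-\theta\cdot u_0$, and (4.1) gives
$$
U^b(w,y)\ge U^b(0,y)\exp\Big(-\int\gamma\,ds\Big),\qquad(w,y)\in\mathcal N.\tag{4.2}
$$
We also have $U^b(w,y)\le U^b(0,y)$. It follows that $\phi^b(w,y)/w\to U^b(0,y)$ locally uniformly as $w\to0$, so $F$ is continuous.

Now, repeat the argument at a local maximum of $F-\psi$, with $A<A_0$ and Lemma 4.1(ii), to obtain $A_0\ge\gamma(y_0)$. Because $F$ is continuous, Lemma 4.3 applies to $-F$ and $-g$. Thus, (4.2) is an equality, and its exponential factor does not involve $b$. $\square$

### *4.2 From the ruin level to the goal*

For $b_1<b_2$ in $I$, define
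$$
k(y)=\frac{U^{b_2}(0,y)}{U^{b_1}(0,y)}.
$$
Lemma 2.2 carries the ratio $U^{b_2}/U^{b_1}$ along $u$-curves, but only while they stay below $b_1$. The rule $\pi^*$ may contain a hedging demand of either sign, so wealth need not be monotone along these curves. Most of the next proof deals with this difficulty.

**Proposition 4.5.** *Let $b_1<b_2$ lie in $I$.*

*(i) For each locally Lipschitz $u$, the function $k$ is constant along solutions of $\dot y=a(y)u(y)$.*

*(ii) $\phi^{b_2}(w,y)=k(y)\,\phi^{b_1}(w,y)$ on $[0,b_1]\times\mathcal Y$.*

*(iii) For $b\in I$ and $y\in\mathcal Y$, the function $\phi^b(\cdot,y)$ is $\mathcal C^2$ on $(b_*,b)$, with negative second derivative.*

*Proof.* A $u$-curve that starts at a point of $\mathcal N$ with $w>0$ stays in $\mathcal N$ for a short time. Along it, $U^{b_2}/U^{b_1}$ is constant by Lemma 2.2 and equals $k$ by Proposition 4.4. This proves (i).

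Fix $y$, and take $u=\theta/|\theta|^2$. By (A3), there is a solution $y(s)$, $s\in\mathbf R$, of $\dot y=au$ with $y(0)=y$. Define
$$
p(w,s)=\pi^*(w,y(s))\cdot u(y(s)),\qquad h(b)=\frac1{U^b(0,y)}.
$$
By a *path*, we mean a maximal solution of $\dot w=p(w,s)$ in the strip $(0,b^*)\times\mathbf R$. Distinct paths do not meet. By Lemma 2.2,
$$
e^s\,U^b(w(s),y(s))\ \text{ is constant along a path while it stays below }b.\tag{4.3}
$$
Call a point $(w,s)$ of the strip *low* if $(w,y(s))\in\mathcal N$. By (i) and Proposition 4.4, $h(b)U^b(w,y(s))$ is independent of $b$ at low points.

Call $(x,s)\in I\times\mathbf R$ a *record* if $p(x,s)\ne0$ and if the path through $(x,s)$, followed in the direction of time in which it begins to decrease, arrives at a low point before returning to the level $x$. By continuous dependence on initial data, the records form an open set. We show in three steps that this set is all of $I\times\mathbf R$.

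*Step 1. If $(x,s)$ is a record, then $h$ is $\mathcal C^2$ near $x$, and*
$$
h(b)\,\phi^b(w,y(s))=h(x)\,\phi^x(w,y(s)),\qquad0\le w\le x<b<b^*,\tag{4.4}
$$
$$
p(x,s)=-\frac{h'(x)}{h''(x)}>0.\tag{4.5}
$$

Indeed, for $0<w<x$, the path through $(w,s)$ lies below the path through $(x,s)$. Hence, it also arrives at a low point while staying below $x$. By (4.3), $h(b)U^b(w,y(s))=h(x)U^x(w,y(s))$, and integrating in $w$ gives (4.4).

Setting $w=x$ gives $h(x)=h(b)\phi^b(x,y(s))$, and this identity holds at all nearby points because they are records too. Therefore, near $x$, the function $h$ is concave with positive right derivative $h'_+=h(b)U^b$. By (4.3), $e^sh'_+(w(s))$ is locally constant along the path. Because $w(\cdot)$ is locally a $\mathcal C^1$ diffeomorphism, $h'_+$ is $\mathcal C^1$ near $x$, and $h'+p\,h''=0$. Concavity gives the sign in (4.5).

*Step 2. After passing through a record, a path consists of records. In particular, it is strictly increasing from then on.*

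Suppose a path passes through the record $(x_1,s_1)$. Its later points are records as long as $p$ stays positive. Assume that $p$ first vanishes along it at $(x_2,s_2)$. By (4.5), the path solves the autonomous equation $\dot w=-h'(w)/h''(w)$ on $[s_1,s_2)$, and the right side is positive and continuous on $[x_1,x_2)$.

For small $|\delta|$, the point $(x_1,s_1+\delta)$ is also a record. The path through it solves the same autonomous equation as long as $p$ stays positive, so $p$ cannot vanish along it below $x_2$. Thus, up to the level $x_2$, it is the first path delayed by $\delta$. It follows that $p(x_2,s_2+\delta)=0$ for all small $|\delta|$. But then the constant $x_2$ is a second solution through $(x_2,s_2)$, which contradicts uniqueness.

*Step 3. Every point of $I\times\mathbf R$ is a record.*

Consider a path that is low at time $s_0$, and suppose $w(s)>b_*$ at some other time $s$. By Sard's theorem, $w(\cdot)$ has a regular value $x\in(b_*,w(s))$. Moving from $s_0$ toward $s$, the first point at which the path meets the level $x$ is a record. By Step 1, the slope there is positive, so $s>s_0$. By Step 2, $(w(s),s)$ is a record, and the path increases after time $s$.

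Let $\mathcal A$ be the set of points $(w,s)$ in the strip whose path is low at some time not later than $s$. This set is open and non-empty. By the preceding paragraph, every point of $\mathcal A$ with $w>b_*$ is a record, and the path through a point $(w,s)\in\mathcal A$ does not exceed $\max(w,b_*)$ before time $s$.

Now suppose $(w,s)\notin\mathcal A$, and choose $b\in I$ with $b>w$. Run backward, the path cannot approach $0$ in finite time, because it would become low. Nor can it remain in $(0,b)$ forever, because (4.3) would make $U^b$ unbounded. Hence, it reaches $b$. The path through any nearby point $(w',s')$ then exceeds $\max(w',b_*)$ before time $s'$, so $(w',s')\notin\mathcal A$. Thus, $\mathcal A$ is both open and closed, and it equals the whole strip.

Finally, set $s=0$ in (4.4) and (4.5) to obtain (ii) and (iii). $\square$

### *4.3 Characterization of the models with a goal-independent rule*

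By Proposition 4.5(ii), $k=\phi^{b_2}(b_1,\cdot)$. Hence, $k$ is continuous and takes values in $[b_1/b_2,1]$. Part (i) of that proposition says that traded noise does not move $k$. We next show that neither the untraded noise nor the drift of $Y$ moves it.

**Proposition 4.6.** *Let $b\in I$ and $y\in\mathcal Y$. Almost surely, $\phi^b(w,Y_t)=\phi^b(w,y)$ for all $t\ge0$ and all $w\in(b_*,b)$.*

*Proof.* By continuity, it is enough to prove that $k(Y_t)=k(y)$ almost surely, for fixed $t$ and fixed $b_1<b_2$ in $I$.

*Step 1. The function $k$ is a viscosity solution of $\mathcal Gk=0$.*

Suppose $\psi$ is smooth and $k-\psi$ has a local maximum at $y$. Proposition 4.5(i), with constant $u$, implies that $a^\top\nabla\psi(y)=0$.

Start from $(b_1-\varepsilon,y)$, and follow $\pi^*$. Let $T$ be the first time at which $t=\varepsilon^2$, or $|W_t-W_0|=\varepsilon$, or $|Y_t-y|=\sqrt\varepsilon$. The coefficients are locally bounded, so Doob's inequality gives $\mathbf ET\ge\eta\varepsilon^2$, with $\eta>0$ independent of small $\varepsilon$. Set
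$$
M=D_T\,\phi^{b_1}(W_T,Y_T),\qquad Z=\psi(Y_T)-\psi(y).
$$
Apply Lemma 2.1(i) to both goals and use Proposition 4.5(ii) to obtain $\mathbf E[Mk(Y_T)]=k(y)\,\mathbf EM$. Therefore, $\mathbf E[MZ]\ge0$ for small $\varepsilon$.

On $(b_*,b_2)\times\mathcal Y$, the derivative $\phi^{b_2}_w$ is jointly continuous. Indeed, it equals both the right derivative, which is lower semicontinuous, and the left derivative, which is upper semicontinuous. Because $\phi^{b_1}=\phi^{b_2}/k$ and $\phi^{b_1}(b_1,\cdot)=1$, it follows that
$$
M=1-\nu\varepsilon+\nu\,(W_T-W_0)+o(\varepsilon),\qquad\nu=\phi^{b_2}_w(b_1,y)/k(y),
$$
uniformly over sample paths. Itô's formula gives
$$
\mathbf EZ=\mathcal G\psi(y)\,\mathbf ET+o(\varepsilon^2),\qquad\mathbf EZ^2=O(\varepsilon^2),\qquad\mathbf E[(W_T-W_0)Z]=o(\varepsilon^2),
$$
in which the last estimate uses $a^\top\nabla\psi(y)=0$. Thus,
$$
0\le\mathbf E[MZ]=\mathcal G\psi(y)\,\mathbf ET+o(\varepsilon^2),
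$$
and $\mathcal G\psi(y)\ge0$. The argument at a local minimum is symmetric.

*Step 2. $\mathbf E^y k(Y_t)=k(y)$.*

We use the following known fact (Barles et al., 1997, Section 3). For a diffusion on $\mathbf R^n$ with bounded Lipschitz coefficients, Kolmogorov's backward equation with bounded continuous data has exactly one bounded continuous viscosity solution, and that solution is given by the Feynman-Kac formula.

Let $\chi$ be smooth, compactly supported in $\mathcal Y$, and equal to $1$ on a given compact set. Modify $k$ away from the support of $\chi$ so that it is bounded and continuous on $\mathbf R^n$. By Step 1, it is a stationary viscosity solution of the backward equation with generator $\chi^2\mathcal G$. Hence, it is a martingale along the corresponding diffusion, which agrees with $Y$ until $Y$ leaves the compact set. It follows that $k(Y)$ is a bounded local martingale, which proves the claim.

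*Step 3. $k(Y_t)$ is not random.*

Divide $[b_1,b_2]$ into $j$ equal parts by points $x_0<\dots<x_j$, and set $k_i=\phi^{x_i}(x_{i-1},\cdot)$. By Proposition 4.5(ii), $k=k_1\cdots k_j$. Because $x_{i-1}/x_i\le k_i\le1$,
$$
\ln k=\sum_{i=1}^j(k_i-1)+O(1/j)
$$
uniformly on $\mathcal Y$. Apply Step 2 to each $k_i$, and let $j\to\infty$. We obtain
$$
\mathbf E^y\ln k(Y_t)=\ln k(y)=\ln\mathbf E^yk(Y_t).
$$
Equality in Jensen's inequality forces $k(Y_t)=k(y)$ almost surely. $\square$

Propositions 4.5 and 4.6 lead to our main theorem.

**Theorem 4.7.** *Assume (A1)–(A3) and $c>0$. The following statements are equivalent.*

*(i) There is a goal-independent rule on some non-empty open interval $I\subset(c/\underline r,\infty)$.*

*(ii) There is a goal-independent rule on $(c/\underline r,\infty)$.*

*(iii) For every $y\in\mathcal Y$, almost surely,*
$$
r(Y_t)=r(y),\qquad|\theta(Y_t)|=|\theta(y)|,\qquad\lambda(Y_t)=\lambda(y),\qquad t\ge0.
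$$

*Proof.* Suppose (iii) holds. By the implicit function theorem, $R_0$ in (2.3) is smooth in all its arguments. Hence,
$$
\pi^*(w,y)=\theta(y)\,R_0\big(w;r(y),m(y),\lambda(y)\big)
$$
is locally Lipschitz. Let $\phi$ be the solution of (2.2) described in Section 2.1, for the coefficients at $Y_0$. By Itô's formula, $D_t\phi(W_t)$, stopped at $\tau_0\wedge\tau_b$, is a supermartingale under every strategy and a martingale under $\pi^*$. Thus, (ii) holds. Clearly, (ii) implies (i).

Suppose (i) holds. Fix $b\in I$ and $y\in\mathcal Y$, and let $G=\phi^b(\cdot,y)$ on $(b_*,b)$. By Proposition 4.5(iii), $G$ is $\mathcal C^2$ with $G''<0<G'$. By Proposition 4.6, $\phi^b(W_t,Y_t)=G(W_t)$ while wealth stays in $(b_*,b)$. Apply Lemma 2.1(i) and Itô's formula over a short time, first to constant exposures and then to $\pi^*$. We find that $G$ solves the differential equation (2.2) with the coefficients at $y$. In terms of $Q=G/G'$ and $R=-G'/G''$,
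$$
\lambda\,Q(w)=rw-c+m\,R(w),\qquad b_*<w<b.\tag{4.6}
$$
This argument applies at every initial point, and almost surely every $Y_t$ gives the same function $G$. Hence, (4.6) also holds with the coefficients at $Y_t$, for all $t$.

Assume that (iii) fails at $y$. Then (4.6) holds for two different triples $(r,m,\lambda)$ and $(r',m',\lambda')$. Eliminating $R$ gives
$$
\Big(\frac\lambda m-\frac{\lambda'}{m'}\Big)Q(w)=\frac{rw-c}m-\frac{r'w-c}{m'}.
$$
If the coefficient of $Q$ were zero, then $c>0$ would give $m=m'$, and the triples would coincide. Therefore, $Q$ is affine. Because $Q'=1+Q/R>1$, we can write $Q=(w-w_0)/q$ with $q\in(0,1)$. It follows that
$$
R(w)=\frac{w-w_0}{1-q},\qquad G(w)=\Big(\frac{w-w_0}{b-w_0}\Big)^q.\tag{4.7}
$$
By comparing coefficients in (4.6), we see that $r(Y_t)\,w_0=c$ and that (3.1) holds at $Y_t$, for all $t$. In particular, $0<w_0\le b_*$.

It remains to rule out (4.7). Extend $G$ to $(w_0,b]$ by that formula. Start from $w\in(b_*,b)$, and use the strategy $\pi_t=\theta(Y_t)(W_t-w_0)/(1-q)$. The calculation in Proposition 3.1(i), applied to $W-w_0$, shows that $D_tG(W_t)$ is a local martingale.

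Because $w_0>0$, we can choose $x\in(w_0,w)$ with $G(x)<x/b$. By Lemma 2.1(ii), $G(x)<\phi^b(x,\cdot)$ everywhere. Let $T$ be the exit time of wealth from $(x,b)$. The process $\ln(W-w_0)$ has bounded drift, and its volatility is bounded and bounded away from zero. Hence, wealth exits at $x$ with positive probability, and
$$
G(w)=\mathbf E\big[D_TG(W_T);T<\infty\big]<\mathbf E\big[D_T\phi^b(W_T,Y_T);T<\infty\big]\le\phi^b(w,y)=G(w).
$$
This contradiction proves (iii). $\square$

**Remark 4.1.** Under (iii), the volatilities and the direction of $\theta$ may still be random. However, a fund with exposure $\theta/|\theta|$ has constant drift and volatility, and the lifetime is exponential and independent of the market. The individual invests only in this fund and the riskless asset, so she faces exactly the problem of Bayraktar and Young (2016).

**Remark 4.2.** Suppose the functions $\phi^b$ are $\mathcal C^3$ up to the boundary, with $\phi^b_{ww}<0$. Then the first-order condition defines a locally Lipschitz optimal rule for each $b$. Unless (iii) holds, Theorem 4.7 shows that these rules vary with $b$ on *every* interval of goals above $c/\underline r$.

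## 5. The effect of the goal when the individual ages

In this section, the market is Black-Scholes, with one risky asset and constants $r>0$ and $\theta>0$, and we allow any $c\ge0$. The lifetime is independent of the market. It has a positive, continuously differentiable density $f$ on $[0,\infty)$ and survival function $S$. In Section 5.1, we compare two value functions by a crossing argument. In Section 5.2, we characterize the lifetimes for which a higher goal lowers risk aversion.

### *5.1 A comparison of value functions*

For a positive goal $b\ge c/r$, let $\phi^b(w,t)$ be the maximum probability of success for an individual who is alive at time $t$ with wealth $w$. Then
$$
V^b(w,t):=S(t)\,\phi^b(w,t)=\sup_\pi\mathbf E^w\,S(t+\tau),\tag{5.1}
$$
in which $\tau=\tau_b$ if $\tau_b<\tau_0$, $\tau=\infty$ otherwise, and $S(\infty)=0$.

Let $\mathbf Q$ be the risk-neutral measure on $\mathcal F_L$, for $L<\infty$. Discounted wealth, stopped at ruin, is a $\mathbf Q$-supermartingale. Thus, every strategy satisfies
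$$
\mathbf E^{\mathbf Q}\big[e^{-r\tau};\ \tau\le L\big]\le w/b.\tag{5.2}
$$

**Lemma 5.1.** *$V^b$ is continuous on $[0,b]\times[0,\infty)$, and it is concave and strictly increasing in $w$.*

*Proof.* Because $S$ is uniformly continuous, $V^b$ is continuous in $t$, uniformly in $w$. The fast gamble in the proof of Lemma 2.1(ii), followed by nearly optimal strategies from $w_1$ and $w_2$, proves concavity. In particular, $w/b\le\phi^b\le1$, and $V^b$ is continuous for $0<w\le b$.

By (5.2), $\mathbf P(\tau\le L)\to0$ as $w\to0$, uniformly over strategies, for each $L$. This gives continuity at $w=0$. Also by (5.2), $\mathbf P(\tau\le L)\le w/b+o(1)$ as $L\to0$, uniformly over strategies. Hence, $\phi^b<1$ for $w<b$, and concavity implies that $\phi^b$ is strictly increasing. $\square$

Being continuous, $V=V^b$ satisfies the usual dynamic programming principle (Fleming and Soner, 2006):
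$$
V(w,t)=\sup_\pi\mathbf E^w\,V(W_T,t+T).\tag{5.3}
$$
Here, $T\le\tau_0\wedge\tau_b$ is the exit time of $(W_s,t+s)$ from a relatively open set, and $V=0$ at time $\infty$.

**Proposition 5.2.** *Let $b_1\le b_2$ be positive goals with $b_1\ge c/r$, and let $\ell\ge0$. For $0\le w\le b_1$, set $V_1(w,t)=V^{b_1}(w,t)$ and $V_2(w,t)=V^{b_2}(w,t+\ell)$. Suppose $V_2(b_1,t)=\Psi(S(t))$ for all $t$, in which $\Psi$ is convex on $[0,1]$ and $\Psi(0)=0$. Then, for each $t_1\ge0$, $V_2(\cdot,t_1)$ is a convex function of $V_1(\cdot,t_1)$.*

*Proof.* Suppose not. Then there are $0<w_1<w_2<w_3<b_1$ and constants $k\ge0$ and $k_0$ such that
$$
\Delta=V_2-kV_1-k_0
$$
is negative at $(w_1,t_1)$ and $(w_3,t_1)$ and positive at $(w_2,t_1)$.

Add one point at $t=\infty$ to $[0,b_1]\times[t_1,\infty)$. The result is a topological closed disk, on which $\Delta$ is continuous because $0\le V_i\le S$. Let $\Gamma$ be the boundary arc that runs from $(0,t_1)$ through $\infty$ to $(b_1,t_1)$. Along $\Gamma$, the function $V_1$ is monotone, and $\Delta=\Psi(V_1)-kV_1-k_0$. By convexity, $\Gamma\cap\{\Delta<0\}$ is connected.

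We claim that every component $O$ of $\{\Delta>0\}$ or of $\{\Delta<0\}$ meets $\Gamma$. If $O$ does not, start at $(w,t)\in O$, and let $T$ be the exit time from $O$. Under every strategy, $T\le\tau_0\wedge\tau_{b_1}$, and $\Delta=0$ at the point of exit, even if $T=\infty$. Thus,
$$
\mathbf E\,V_2(W_T,t+T)=k\,\mathbf E\,V_1(W_T,t+T)+k_0.
$$
Take suprema, and use $k\ge0$ and (5.3), to obtain $\Delta(w,t)=0$. This contradiction proves the claim.

It follows that $(w_1,t_1)$ and $(w_3,t_1)$ lie in one component of $\{\Delta<0\}$, so a curve in that set joins them. Likewise, a curve in $\{\Delta>0\}$ joins $(w_2,t_1)$ to $\Gamma$. The endpoints of the two curves alternate around the boundary of the disk. Hence, the curves intersect, which is impossible. $\square$

### *5.2 Characterization of log-concave lifetime densities*

Following Pratt (1964), we say that one increasing function of wealth is *less risk averse* than another if it is a convex function of the other. The comparison is in the weak sense, so it allows equality.

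**Theorem 5.3.** *Let the lifetime density $f$ be positive and continuously differentiable on $[0,\infty)$. The following statements are equivalent.*

*(i) $f$ is log-concave.*

*(ii) For all $r>0$, $\theta>0$, and $c\ge0$, all positive goals with $c/r\le b_1\le b_2$, and all $0\le t_1\le t_2$, the function $\phi^{b_2}(\cdot,t_2)$ is less risk averse than $\phi^{b_1}(\cdot,t_1)$ on $[0,b_1]$.*

*(iii) The comparison in (ii) holds whenever $c=0$ and $t_1=t_2=0$.*

*Proof.* Suppose (i) holds. For fixed $s\ge0$, the derivative of $S(t+s)$ with respect to $S(t)$ equals $f(t+s)/f(t)$. This ratio is non-increasing in $t$ and, therefore, non-decreasing in $S(t)$. Thus, $S(t+s)$ is a convex function of $S(t)$ that vanishes at $0$; the same is trivially true for $s=\infty$.

The possible distributions of $\tau$ in (5.1) do not depend on $t$, and convexity is preserved by expectations and suprema. Hence, $V^{b_2}(b_1,t+t_2-t_1)$ is a convex function of $S(t)$ that vanishes at $0$. Proposition 5.2 gives (ii). Clearly, (ii) implies (iii).

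Suppose (iii) holds, and fix $K>0$. Choose $r$ so large that $e^{rt}f(t)$ increases on $[0,K+1]$ and that $f(s)/r\le S(s)-S(K+1)$ for $s\le K$. Then, for $0\le s\le K$,
$$
S(t)\le S(s)+\frac{f(s)}r\big(e^{r(s-t)}-1\big),\qquad0\le t\le\infty.\tag{5.4}
$$
Indeed, on $[0,K+1]$, the left side minus the right has derivative $e^{-rt}\big(e^{rs}f(s)-e^{rt}f(t)\big)$, so it is greatest at $t=s$. For $t\ge K+1$, use the second condition on $r$.

Let $c=0$ and $w=be^{-rs}$. The riskless strategy gives $\phi^b(w,0)\ge S(s)$. On the other hand, (5.2) and (5.4) give $\mathbf E^{\mathbf Q}[S(\tau);\tau\le L]\le S(s)$ for every strategy. Thus,
$$
S(s)\le\phi^b(be^{-rs},0)\le S(s)+S(L)+\sup_{A\in\mathcal F_L}|\mathbf P(A)-\mathbf Q(A)|.
$$
The last term tends to $0$ with $\theta$, and $L$ is arbitrary. Hence, $\phi^b(be^{-rs},0)\to S(s)$ as $\theta\to0$.

Now take $b_2=b_1e^{r\ell}$ and $w=b_1e^{-rs}$, with $s+\ell\le K$. The three-point inequality that expresses convexity passes to the limit $\theta\to0$. Therefore, $S(s+\ell)$ is a convex function of $S(s)$; that is, $f(s+\ell)/f(s)$ is non-increasing in $s$ on $[0,K-\ell]$. Because $K$ and $\ell$ are arbitrary, $f$ is log-concave. $\square$

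Theorem 5.3 requires neither smoothness of the value functions nor existence of optimal strategies. When optimal feedback rules are available, it orders them.

**Corollary 5.4.** *Suppose $f$ is log-concave and $c/r\le b_1\le b_2$. For $i=1,2$, suppose $\pi^i$ is locally Lipschitz on $(0,b_i)\times[0,\infty)$ and is an optimal feedback rule for the goal $b_i$ from every state. Then*
$$
0<\pi^1(w,t_1)\le\pi^2(w,t_2),\qquad0<w<b_1,\quad t_1\le t_2.
$$

*Proof.* For curves with $0<w<b_i$, the proof of Lemma 2.2 uses only the local Lipschitz property of the optimal rule, the conclusion of Lemma 2.1(i), continuity, and concavity. It therefore applies here, with time as the factor, $a=0$, and $u=1/\theta$. Thus, $e^sU^{b_i}(w(s),t)$ is constant along solutions of $\dot w=\pi^i(w,t)/\theta$.

It follows that $\pi^i$ never vanishes, that $\phi^{b_i}(\cdot,t)$ is $\mathcal C^2$, and that $\pi^i=-\theta\,\phi^{b_i}_w/\phi^{b_i}_{ww}>0$. By Theorem 5.3, $\phi^{b_2}_w(w,t_2)/\phi^{b_1}_w(w,t_1)$ is non-decreasing in $w$. Differentiate its logarithm to obtain the result. $\square$

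**Remark 5.1.** Consider Makeham's law $\lambda(t)=A+Ce^{\rho t}$, with $A\ge0$ and $C,\rho>0$. Then
$$
(\ln f)''(t)=\rho\,Ce^{\rho t}\Big(\frac{\rho A}{\lambda(t)^2}-1\Big),
$$
so $f$ is log-concave if and only if $\lambda(0)^2\ge\rho A$. This condition always holds for Gompertz's law, for which $A=0$, and it holds under Makeham's law once the individual is old enough. For a younger individual, the hazard rate still increases. Nevertheless, in some market, raising her goal makes her *more* averse to some gamble.

## 6. Relationship with earlier work

The implication from (iii) to (ii) in Theorem 4.7 is essentially the result of Bayraktar and Young (2016), and Proposition 3.1(i) repeats their calculation for $c=0$ with random coefficients. To our knowledge, the converse implication, Proposition 3.1(ii), and Theorem 5.3 are new. Theorem 4.7 is in the spirit of Schachermayer et al. (2009), who ask in which markets the mutual fund theorem holds.

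Bayraktar and Young distinguish their problem from that of Browne (1997, Section 4.2) by placing the ruin level at $0$ instead of $c/r$. This distinction is decisive for our question. For constant $r$, Browne's problem reduces to the one with $c=0$ after subtracting $c/r$ from wealth. Hence, it has goal-independent optimal strategies in models such as those of Section 3. The function in (4.7) is Browne's value function. It is the last candidate that our proof eliminates, and it fails because an individual with wealth $c/r$ still has a chance of success.

Several authors study related criteria with non-constant coefficients. Moore and Young (2006) consider lifetime ruin under age-dependent mortality, and Bayraktar et al. (2011) do so under stochastic volatility. Karatzas (1997) maximizes the probability of reaching a goal by a deadline when the drift is unknown. The closest setting is that of Liang et al. (2026), who maximize an expected discount function of the time at which a goal is reached, in a factor model without consumption. They obtain a viscosity characterization and, for deterministic coefficients and zero interest, describe the smooth solutions. Campbell et al. (2026) combine a goal due at an exponential time with one due at a fixed date. These papers solve or approximate the problem for given goals, whereas we compare solutions across goals.

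The large drift in Lemma 2.2 is the device behind the support theorem of Stroock and Varadhan (1972). Proposition 5.2 is inspired by the crossing arguments of Karlin and McGregor (1959) and Hobson (1998). For expected utility at a fixed horizon, Borell (2007) and Xia (2011) show how properties of risk aversion pass from the utility function to the optimal strategy. In Section 5, the convexity originates instead in the distribution of the lifetime.

## 7. Summary and future work

We have studied how the optimal strategy for reaching a bequest goal depends on the goal, for goals large enough to fund consumption risklessly. Our findings are as follows.

- Under (A1)–(A3) and with $c>0$, one locally Lipschitz rule is optimal for an interval of goals if and only if the interest rate, the Sharpe ratio, and the hazard rate remain constant.

- With $c=0$, such a rule also exists in other models, including one in which the individual learns the drift from prices.

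- For lifetimes with positive, continuously differentiable densities, a higher goal lowers risk aversion in every Black-Scholes market if and only if the density is log-concave. In that case, greater age lowers risk aversion as well.

We leave three questions open: (1) whether Theorem 4.7 holds for strategies that are not given by a locally Lipschitz rule, (2) what happens when the factor or the asset prices can jump, and (3) whether Theorem 5.3 extends to goals below $c/r$, for which the individual can reach the goal and later lose it.

## References

Barles, Guy, Rainer Buckdahn, and Etienne Pardoux (1997), Backward stochastic differential equations and integral-partial differential equations, *Stochastics and Stochastics Reports*, 60: 57-83.

Bäuerle, Nicole and Erhan Bayraktar (2014), A note on applications of stochastic ordering to control problems in insurance and finance, *Stochastics*, 86 (2): 330-340.

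Bayraktar, Erhan, Xueying Hu, and Virginia R. Young (2011), Minimizing the probability of lifetime ruin under stochastic volatility, *Insurance: Mathematics and Economics*, 49 (2): 194-206.

Bayraktar, Erhan and Virginia R. Young (2007), Correspondence between lifetime minimum wealth and utility of consumption, *Finance and Stochastics*, 11 (2): 213-236.

Bayraktar, Erhan and Virginia R. Young (2016), Optimally investing to reach a bequest goal, *Insurance: Mathematics and Economics*, 70: 1-10. arXiv:1503.00961.

Borell, Christer (2007), Monotonicity properties of optimal investment strategies for log-Brownian asset prices, *Mathematical Finance*, 17 (1): 143-153.

Browne, Sid (1997), Survival and growth with a liability: optimal portfolio strategies in continuous time, *Mathematics of Operations Research*, 22 (2): 468-493.

Campbell, Steven, Agostino Capponi, and Ananya Parashar (2026), Portfolio choice with competing precautionary and accumulation goals, arXiv:2606.03158.

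Clarke, Francis H., Yuri S. Ledyaev, Ronald J. Stern, and Peter R. Wolenski (1998), *Nonsmooth Analysis and Control Theory*, New York: Springer-Verlag.

Fleming, Wendell H. and H. Mete Soner (2006), *Controlled Markov Processes and Viscosity Solutions*, second edition, New York: Springer.

Hobson, David G. (1998), Volatility misspecification, option pricing and superreplication via coupling, *Annals of Applied Probability*, 8 (1): 193-205.

Karatzas, Ioannis (1997), Adaptive control of a diffusion to a goal, and a parabolic Monge-Ampère-type equation, *Asian Journal of Mathematics*, 1: 295-313.

Karlin, Samuel and James McGregor (1959), Coincidence probabilities, *Pacific Journal of Mathematics*, 9 (4): 1141-1164.

Liang, Gechun, Moris S. Strub, Yuwei Wang, and Zhaojun Yang (2026), Optimal investment to reach a financial goal: a stochastic control framework, arXiv:2610.10046.

Moore, Kristen S. and Virginia R. Young (2006), Optimal and simple, nearly optimal rules for minimizing the probability of financial ruin in retirement, *North American Actuarial Journal*, 10 (4): 145-161.

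Pestien, Victor C. and William D. Sudderth (1985), Continuous-time red and black: how to control a diffusion to a goal, *Mathematics of Operations Research*, 10 (4): 599-611.

Pratt, John W. (1964), Risk aversion in the small and in the large, *Econometrica*, 32: 122-136.

Schachermayer, Walter, Mihai Sîrbu, and Erik Taflin (2009), In which financial markets do mutual fund theorems hold true?, *Finance and Stochastics*, 13 (1): 49-77.

Stroock, Daniel W. and S. R. S. Varadhan (1972), On the support of diffusion processes with applications to the strong maximum principle, *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 3: 333-359.

Xia, Jianming (2011), Risk aversion and portfolio selection in a continuous-time model, *SIAM Journal on Control and Optimization*, 49 (5): 1916-1937.

Young, Virginia R. (2004), Optimal investment strategy to minimize the probability of lifetime ruin, *North American Actuarial Journal*, 8 (4): 105-126.
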